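# Optimal non-reversible linear drift when the principal axes of the target are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centered Gaussian measure with precision matrix $S$ is invariant for the diffusion with drift $-(I+J)Sx$, for every antisymmetric matrix $J$. When $J$ is adapted to $S$, the best rate of convergence is the arithmetic mean of the eigenvalues of $S$. We ask for the best rate when the constant matrix $J$, which may be random, is chosen without knowing the eigenvectors of $S$. In the limit of large dimension with bounded condition number, the answer is the harmonic mean. In this regime, a large multiple of a Gaussian antisymmetric matrix comes arbitrarily close to this rate, with a prefactor arbitrarily close to one and a norm bounded independently of the dimension. No other choice does asymptotically better, whatever its norm and even if the eigenvalues of $S$ are known.

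## 1 Introduction

### 1.1 Motivation

Let $S$ be a real symmetric positive definite $N\times N$ matrix, and let $\psi_\infty$ be the centered Gaussian density with covariance $S^{-1}$. For $J$ in the set $\mathcal A_N(\mathbb R)$ of real antisymmetric matrices, the process
$$dX_t=-(I+J)SX_t\,dt+\sqrt2\,dW_t \tag{1}$$
leaves $\psi_\infty$ invariant. Its density $\psi^J_t$ converges to $\psi_\infty$ in $L^2(\psi_\infty^{-1})$ at the asymptotic exponential rate
$$\operatorname{gap}(J,S)=\min\operatorname{Re}\sigma\big((I+J)S\big).$$
For $J=0$ this rate is $\min\sigma(S)$. Its maximum over $J$ is $\operatorname{Tr}(S)/N$ [14, 16]. Lelièvre, Nier and Pavliotis [16] give an algorithm which produces a maximizer, and they estimate the prefactor of the exponential.

Their algorithm builds an orthonormal basis adapted to $S$ and then uses $S^{-1/2}$. A user who has $S^{-1/2}$ can, however, sample from $\psi_\infty$ directly. It is therefore natural to ask how much of the acceleration is due to non-reversibility, and how much to the information on $S$ which is stored in $J$.

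### 1.2 Blind perturbations

We call a perturbation *blind* if it is chosen without knowledge of the eigenvectors of $S$. It may be random and may depend on the eigenvalues, but it is drawn once and is constant in time. The best rate that such a perturbation can guarantee is
$$\lambda_{\rm bl}(S)=\sup_{\mathsf P}\ \inf_{O\in O(N)}\int \operatorname{gap}(J,OSO^T)\,\mathsf P(dJ),$$
where $\mathsf P$ ranges over all probability measures on $\mathcal A_N(\mathbb R)$. We show that, for large $N$ and bounded condition number, this quantity is asymptotic to
$$H(S)=\frac{N}{\operatorname{Tr}(S^{-1})}.$$
Thus a blind perturbation reduces the relaxation time from the largest variance of the target to its average variance, and no further.

### 1.3 Bibliography

The optimal rate $\operatorname{Tr}(S)/N$ goes back to Hwang, Hwang-Ma and Sheu [14]. After [16], Guillin and Monmarché [9] also optimized the diffusion matrix under a trace constraint, and Arnold and Signorello [2] showed for that problem that the prefactor can be brought arbitrarily close to one. Time discretization is taken into account in [25]. All these constructions depend on the target.

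The harmonic mean appears in [9] as the best rate of a *reversible* linear diffusion whose diffusion matrix has trace at most $N$. It is attained by the preconditioner $H(S)S^{-1}$. Our results thus bear on the comparison between a non-reversible drift and a change of metric proposed in [16, Section 1.3]. In the regime above, the best blind drift and the best fully informed constant metric give the same rate.

Random antisymmetric perturbations have been tried numerically, for example in [13]. A classical result of Arnold, Crauel and Wihstutz [3] shows that noise which varies in time can bring the top Lyapunov exponent of a linear system close to its normalized trace. See [17] for Stratonovich perturbations of Langevin dynamics. Frozen disorder is studied in [8] for antagonistic interactions added to a diagonal matrix, and in [19] for weak random force fields, which change the stationary state. To our knowledge, neither the rate of (1) for a strong random $J$ nor the optimization over blind perturbations has been determined before.

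Our proofs use results on Gaussian matrices from [4, 23] and a factorization from free probability due to Haagerup and Lehner [10, 15]. The main difficulty in the upper bound is that limits of moments do not locate the eigenvalues of a non-normal matrix. Recent convergence theorems such as [6] concern other ensembles, and we need an estimate which is uniform in $J$, with no bound on $\|J\|$.

### 1.4 Outline of the paper

The results are stated in Section 1.5, and the problem is normalized in Section 2. Gaussian perturbations are analyzed in Section 3. Section 4 contains two estimates on randomly rotated matrices, which are used in Section 5 to prove the upper bound. Section 6 gives examples and discusses the hypotheses. A norm estimate from free probability is proved in Appendix A.

### 1.5 Main results

Let $\kappa(S)=\|S\|\,\|S^{-1}\|$, and let $K(S)=H(S)/\min\sigma(S)\in[1,\kappa(S)]$ be the acceleration factor that we are aiming at. We denote by $G$ the random element of $\mathcal A_N(\mathbb R)$ whose entries above the diagonal are independent centered Gaussians with variance $1/N$.

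**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $0<\varepsilon<1$ and $K=K(S)$, and assume that $N\ge 3$ and*
$$N\ge CK^4\varepsilon^{-14}(\log N)^3. \tag{2}$$
*Then, with probability at least $1-\exp(-cN\varepsilon^7/K^2)$, the inequality*
$$\|\psi^{aG}_t-\psi_\infty\|_{L^2(\psi_\infty^{-1})}\le(1+\varepsilon)\,e^{-(1-\varepsilon)H(S)t}\,\|\psi_0-\psi_\infty\|_{L^2(\psi_\infty^{-1})}$$
*holds for all $a\ge CK^{3/2}\varepsilon^{-7/2}$, all $t\ge0$ and all initial densities $\psi_0\in L^2(\psi_\infty^{-1})$.*

No bound on the largest eigenvalue of $S$ is needed here. We have not tried to optimize the powers of $K$ and $\varepsilon$. The second theorem is the converse.

**Theorem 2.** *Let $O$ be Haar distributed on $O(N)$. For all $\kappa\ge1$ and $\varepsilon>0$,*
$$\lim_{N\to\infty}\ \sup_{\kappa(S)\le\kappa}\ \sup_{J\in\mathcal A_N(\mathbb R)}\mathbb P\Big(\operatorname{gap}(J,OSO^T)\ge(1+\varepsilon)H(S)\Big)=0 .$$

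Since this is a bound on the spectral gap itself, a better rate cannot be obtained at the price of a large prefactor.

**Corollary 1.** *Let $S_N$ be $N\times N$ symmetric positive definite matrices with $\sup_N\kappa(S_N)<\infty$. Then*
$$\lim_{N\to\infty}\frac{\lambda_{\rm bl}(S_N)}{H(S_N)}=1 .$$
*Moreover, for any sequence $a_N\to\infty$, the ratio $\operatorname{gap}(a_NG,S_N)/H(S_N)$ tends to $1$ in probability.*

*Proof.* The lower bounds follow from Theorem 1. For the upper bound on $\lambda_{\rm bl}$, replace the infimum over $O$ by the Haar average. Then apply Fubini's theorem, Theorem 2 and the inequality $\operatorname{gap}(J,S)\le\operatorname{Tr}(S)/N\le\kappa(S)H(S)$. The upper bound for $a_NG$ follows from Theorem 2 because $O^TGO$ has the same law as $G$. ∎

## 2 A normalization

We write $\tau=N^{-1}\operatorname{Tr}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|X\|_2=\tau(X^*X)^{1/2}$. Scalars are identified with multiples of $I$, and $\xi_{jk}=e_je_k^T-e_ke_j^T$.

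Multiplying $S$ by a constant amounts to a change of the units of time and space, and does not affect $J$. From now on we assume that $H(S)=1$. The covariance $T=S^{-1}$ then satisfies
$$\tau(T)=1,\qquad 0<T\le K .$$

By a theorem of Arnold, Schmeiser and Signorello [1] (see also [2, Theorem 2.4]), the norm of the Fokker–Planck semigroup of (1), on the functions of $L^2(\psi_\infty^{-1})$ with zero integral, equals
$$\big\|e^{-t(S+S^{1/2}JS^{1/2})}\big\| .$$
If $v(t)$ is a trajectory of this matrix semigroup, then $p=S^{1/2}v$ and $E=|v|^2$ satisfy
$$T\dot p=-(I+J)p,\qquad E=\langle p,Tp\rangle,\qquad \dot E=-2|p|^2. \tag{3}$$
For Theorem 1 it thus suffices to estimate $E(t)/E(0)$.

The eigenvalues of $B=(I+J)S$ are the zeros of $\det M(\lambda)$, where
$$M(\lambda)=I+J-\lambda T,\qquad (B-\lambda)^{-1}=TM(\lambda)^{-1}. \tag{4}$$
If $M(\lambda)p=0$ and $|p|=1$, then $\operatorname{Re}\lambda=1/\langle p,Tp\rangle$. This indicates the origin of the harmonic mean: for a vector $p$ unrelated to $T$, the number $\langle p,Tp\rangle$ is close to $\tau(T)$.

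## 3 Gaussian perturbations

In this section we prove Theorem 1. We may assume that $\varepsilon\le1/10$, and we set
$$\gamma=\frac{\varepsilon^2}{4K},\qquad \eta=\frac{\gamma\sqrt\varepsilon}{8},\qquad\text{so that}\quad \varepsilon\eta=\frac{\varepsilon^{7/2}}{32K}.$$
The aim is to show that, at every real frequency $y$, the approximate null vectors of $iG-yT$ give $T$ a mean value which is at most about $1$.

### 3.1 An operator inequality

Let $(l_{jk})_{j<k}$ be the creation operators on the full Fock space $\mathcal F$ over $\mathbb C^{N(N-1)/2}$. They are isometries with orthogonal ranges, and the operators $l_{jk}+l_{jk}^*$ form a free semicircular family. On $\mathbb C^N\otimes\mathcal F$ we define
$$\ell=\frac{i}{\sqrt N}\sum_{j<k}\xi_{jk}\otimes l_{jk}.$$
The operator $\ell+\ell^*$ is obtained from $iG$ by replacing the Gaussian variables with semicircular ones. Identifying a matrix $X$ with $X\otimes1$, we have
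$$\ell^*X\ell=-\frac1N\sum_{j<k}\xi_{jk}X\xi_{jk}=\tau(X)-\frac{X^T}{N}. \tag{5}$$

**Lemma 1.** *Let $N\ge1/(\varepsilon\gamma)$, $|y|\le4$ and $Z=\ell+\ell^*-yT$. Then*
$$T\le 1+3\varepsilon+\frac{Z^2}{2\eta^2}.$$

*Proof.* We first choose a weight. Put $b=1+\varepsilon$ and
$$w=y^2T(T-b)+c_0-\gamma T,$$
where $c_0$ is the unique number for which $w>0$ and $\tau(w^{-1})=1$. By Markov's inequality, a fraction at least $\varepsilon/b$ of the eigenvalues of $T$ lie in $(0,b]$. On the corresponding eigenspaces $w\le c_0$, so that $c_0\ge\varepsilon/b$. Since $\gamma K\le\varepsilon^2/b^2$, it follows that $c_0/b\le c_0-\gamma T\le c_0$. Considering the two signs of $T-b$ separately, we obtain
$$(T-b)w^{-1}\le (T-b)(c_0-\gamma T)^{-1}\le \frac{b(T-1)}{c_0}.$$
Taking traces shows that $m:=\tau(Tw^{-1})\le b$.

Let $V=y(T-m)$ and $\varsigma=\tau(V^2w^{-1})$, and note that $\tau(Vw^{-1})=0$. With $\gamma'=\gamma+y^2(b-m)\ge\gamma$, we have $w-y^2T(T-m)=c_0-\gamma'T$. Multiplying by $w^{-1}$ and taking traces gives $1-\varsigma=c_0-\gamma'm$. Therefore
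$$w-y^2T(T-m)-1+\varsigma=\gamma'(m-T). \tag{6}$$

Now let $p$ be a unit vector, and set $\delta=|Zp|$, $u=\ell^*p$ and $h=\ell u+V\ell p$. By (5),
$$\langle h,w^{-1}h\rangle=|u|^2+\varsigma-N^{-1}|w^{-1/2}(u+Vp)|^2\le|u|^2+\varsigma .$$
Consequently
$$\langle p,wp\rangle\ge2\operatorname{Re}\langle p,h\rangle-\langle h,w^{-1}h\rangle\ge|u|^2+2\operatorname{Re}\langle p,V\ell p\rangle-\varsigma .$$
Since $|u|\le1$ and $u-Zp=yTp-\ell p$, we also have
$$|u|^2\ge y^2\langle p,T^2p\rangle-2y\operatorname{Re}\langle p,T\ell p\rangle+1-N^{-1}-2\delta-\delta^2 .$$
When these two inequalities are combined, the terms containing $T\ell p$ cancel. Using $2\operatorname{Re}\langle p,\ell p\rangle=y\langle p,Tp\rangle+\langle p,Zp\rangle$, the bound $|y|m\le8$ and (6), we find
$$\gamma'\big(m-\langle p,Tp\rangle\big)\ge-10\delta-\delta^2-N^{-1}.$$
As $10\delta/\gamma\le\varepsilon+25\delta^2/(\varepsilon\gamma^2)$, this yields $\langle p,Tp\rangle\le1+3\varepsilon+26\delta^2/(\varepsilon\gamma^2)$. The result follows, because $1/(2\eta^2)=32/(\varepsilon\gamma^2)$. ∎

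### 3.2 Return to the Gaussian matrix

We use the following consequence of [4, Theorem 2.1]. Let $X=X_0+\sum_i g_iX_i$, where the $X_i$ are Hermitian $d\times d$ matrices and the $g_i$ are independent standard Gaussians. Let $X_{\rm free}$ be obtained by replacing the $g_i$ with a free semicircular family. Assume that $\|\sum_{i\ge1}X_i^2\|\le1$ and that the covariance matrix of the entries of $X$ has norm at most $v^2$. Then, with probability at least $1-e^{-t^2}$,
$$\sigma(X)\subset\sigma(X_{\rm free})+C\big(v^{1/2}(\log d)^{3/4}+vt\big)[-1,1]. \tag{7}$$

**Proposition 1.** *Under (2), with probability at least $1-\exp(-cN\varepsilon^7/K^2)$,*
$$T\le1+5\varepsilon+\eta^{-2}(iG-yT)^2\qquad\text{for all }y\in\mathbb R. \tag{8}$$

*Proof.* For $|y|\le4$ and $b\in[1+5\varepsilon,K+1]$, consider
$$X(y,b)=\begin{pmatrix}\eta(b-T)&iG-yT\\ iG-yT&-\eta\end{pmatrix}.$$
For real $x$ with $|x|\le\varepsilon\eta$, Lemma 1 shows that the Schur complement of $X_{\rm free}-x$ satisfies
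$$\eta(b-T)-x+\frac{Z^2}{\eta+x}\ge\varepsilon\eta .$$
Hence $X_{\rm free}$ has no spectrum in $[-\varepsilon\eta,\varepsilon\eta]$.

We apply (7) with $d=2N$, $v=2/\sqrt N$ and $t=c\,\varepsilon\eta\sqrt N$. By (2), the matrix $X(y,b)$ has no spectrum in $[-\varepsilon\eta/2,\varepsilon\eta/2]$, except with probability $e^{-t^2}$. We take a union bound over a grid of mesh $\varepsilon\eta/(8K)$ in $y$ and $\varepsilon/8$ in $b$. By (2), this grid has at most $N$ points and $t^2\ge 4\log N$. Since $X$ is $K$-Lipschitz in $y$ and $\eta$-Lipschitz in $b$, all the matrices $X(y,b)$ are invertible with the required probability.

On this event, $b-T+\eta^{-2}(iG-yT)^2$ is invertible for every $b$ in the interval. It is positive for $b=K+1$, hence also for $b=1+5\varepsilon$. This proves (8) for $|y|\le4$.

Finally, $\|G\|\le3$ except with probability $e^{-cN}$. If $|y|>4$, $|p|=1$ and $\delta=|(iG-yT)p|$, we then have $\langle p,Tp\rangle\le(3+\delta)/4\le1+\delta^2$. ∎

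### 3.3 Convergence to equilibrium

We pass from (8) to a decay estimate by means of a cutoff in time and Plancherel's formula. This method is borrowed from [5, 12, 24].

*Proof of Theorem 1.* Assume (8), and let $a\ge\sqrt{2K}/(\varepsilon\eta)$. Let $p$ solve (3) with $J=aG$, and let $\varphi$ be a real Lipschitz function on $\mathbb R$ with compact support in $[0,\infty)$. Then
$$(T\partial_t+aG)(\varphi p)=\varphi'Tp-\varphi p .$$
At the frequency $ay$, the operator on the left has symbol $-ia(iG-yT)$. Applying (8) to the Fourier transform of $\varphi p$ gives
$$\int\varphi^2E\le(1+5\varepsilon)\int\varphi^2|p|^2+\frac1{(a\eta)^2}\int|\varphi'Tp-\varphi p|^2 .$$
Now $|Tp|^2\le KE$, and $\int\varphi^2|p|^2=\int\varphi\varphi'E$ by (3). With $b_1=1+6\varepsilon$, we obtain
$$\int\big(\varphi^2-b_1\varphi\varphi'-\varepsilon^2\varphi'^2\big)E\le0. \tag{9}$$

Let $r=1/(1+7\varepsilon)$, so that $1-b_1r-\varepsilon^2r^2\ge0$. For $t\ge2\varepsilon$, choose $\varphi(s)=e^{rs}$ on $[\varepsilon,t-\varepsilon]$, zero outside $[0,t]$, and affine on the two remaining intervals. The contribution of $[\varepsilon,t-\varepsilon]$ to (9) is nonnegative. Since $E$ is nonincreasing,
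$$\frac{b_1}2e^{2r(t-\varepsilon)}E(t)\le\Big(\frac{b_1}2+\varepsilon\Big)e^{2r\varepsilon}E(0)+\varepsilon e^{2r(t-\varepsilon)}E(t-\varepsilon).$$
It follows that
$$e^{2rt}E(t)\le(1+2\varepsilon)e^{4\varepsilon}E(0)+2\varepsilon e^{2\varepsilon}\max_{0\le s\le t}e^{2rs}E(s),$$
which is also true for $t\le2\varepsilon$. Taking the maximum over a bounded time interval and absorbing the last term, we get $E(t)\le(1+C\varepsilon)e^{-2rt}E(0)$. It remains to replace $\varepsilon$ by a small universal multiple of itself. ∎

## 4 Randomly rotated matrices

From now on $T=OT_0O^T$, where $T_0$ is real symmetric and deterministic, and $J$ is deterministic. We may take $O$ Haar distributed on $SO(N)$, since this does not change the law of $T$.

We use two standard facts. First, if $h$ is $L$-Lipschitz on $SO(N)$ for the Frobenius norm, then [18, Chapter 5]
$$\mathbb P(|h-\mathbb Eh|\ge s)\le Ce^{-cNs^2/L^2}. \tag{10}$$
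Second, let $\partial_\xi$ be the derivative along $O\mapsto e^{\theta\xi}O$, for $\xi\in\mathcal A_N(\mathbb R)$. Suppose that a matrix-valued function $P$ satisfies $\partial_\xi P=\sum_iP_i'\xi P_i''$. Summing the identities $\mathbb E(\partial_{\xi_{jk}}P)_{jk}=0$ over $j,k$ gives the Schwinger–Dyson equation
$$\mathbb E\sum_i\Big(\operatorname{Tr}P_i'\,\operatorname{Tr}P_i''-\operatorname{Tr}\big((P_i')^TP_i''\big)\Big)=0. \tag{11}$$

**Definition 1.** Fix $L\ge1$ and $0<\rho<1$. A pair $(A,D)$ is *admissible* if $A=f(-iJ)$ and $D=g(T)$, where $f,g:\mathbb R\to\mathbb C$ are deterministic functions with supremum norm and total variation at most $L$, and if
$$\tau(A)=\tau(D)=0,\qquad\|A\|_2\|D\|_2\le\rho^2 .$$

In this section all constants depend only on $L$ and $\rho$, and all limits are uniform over admissible pairs. The first lemma is proved in Appendix A.

**Lemma 2.** *There is an integer $k$ such that $\mathbb P(\|(AD)^k\|>1/2)\le Ce^{-cN}$ for every admissible pair. Moreover, the normalized trace of any fixed nonempty alternating word in $A$ and $D$ tends to $0$ in probability.*

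In particular, the matrices
$$R=(I-AD)^{-1},\qquad\tilde R=(I-DA)^{-1},\qquad U(A,D)=\tilde R-R$$
are given by uniformly convergent Neumann series outside an exponentially small event.

**Lemma 3.** *Let $(A_1,D_1)$ and $(A_2,D_2)$ be admissible pairs built on the same $J$ and $T$, and let $q=\tau(A_1A_2)\tau(D_1D_2)$. With probability at least $1-Ce^{-cN^{1/3}}$,*
$$\Big|\tau\big(U(A_1,D_1)U(A_2,D_2)\big)+\frac{2q}{1-q}\Big|\le N^{-1/3}.$$

*Proof.* Let $\chi(O)\in[0,1]$ be a cutoff with bounded Lipschitz constant, equal to $1$ when both norms $\|(A_jD_j)^k\|$ are at most $1/2$, and to $0$ when one of them exceeds $3/4$. We write $\langle P\rangle=\mathbb E[\chi\,\tau(P)]$, and $\simeq$ for equality up to $O(1/N)$.

All the matrices below are bounded and Lipschitz on the support of $\chi$. Inserting $\chi$ in the derivation of (11) creates an exponentially small error, and the variances of the truncated normalized traces are $O(1/N)$ by (10). Thus (11) becomes
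$$\sum_i\langle P_i'\rangle\langle P_i''\rangle\simeq0. \tag{12}$$
After conjugation by $O^T$, each identity obtained from (12) also holds with the roles of $A$ and $D$ exchanged.

Consider first a single pair. Put $F=DR$ and $\hat F=A\tilde R$. Then
$$R=I+AF,\qquad\tilde R=I+FA,\qquad\hat F=A+AFA,\qquad\partial_\xi F=\tilde R\xi F-F\xi R .$$
Exchanging $A$ with $D$ exchanges $R$ with $\tilde R$ and $F$ with $\hat F$. By Lemma 2,
$$\delta:=|\langle FA\rangle|+|\langle F\rangle|+|\langle\hat F\rangle|\longrightarrow0.$$
For a bounded deterministic matrix $X$, equation (12) with $P=FX$ reads
$$\big(1+\langle FA\rangle\big)\langle FX\rangle\simeq\langle F\rangle\big(\tau(X)+\langle FXA\rangle\big).$$
This shows first that $\langle FX\rangle=O(\delta+1/N)$ for all such $X$, and then that
$$\langle FX\rangle=\tau(X)\langle F\rangle+O(\delta^2+1/N).$$
We take $X=A$ and $X=A^2$, and use the symmetry. The three quantities
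$$\langle FA\rangle,\qquad\langle\hat F\rangle-\tau(A^2)\langle F\rangle,\qquad\langle F\rangle-\tau(D^2)\langle\hat F\rangle$$
are therefore $O(\delta^2+1/N)$. Since $|\tau(A^2)\tau(D^2)|\le\rho^4<1$, we obtain $\delta=O(\delta^2+1/N)$, and hence $\delta=O(1/N)$. Thus
$$\langle FX\rangle\simeq0,\qquad\langle RX\rangle\simeq\langle\tilde RX\rangle\simeq\tau(X).$$

For two pairs, (12) with $P=F_1XF_2X'$ now gives $\langle F_1XF_2X'\rangle\simeq\tau(X')\langle F_1XF_2\rangle$. Using this once more with the indices exchanged, we get
$$\langle F_1XF_2X'\rangle\simeq\tau(X)\tau(X')\langle F_1F_2\rangle .$$
Expressing $R$, $\tilde R$ and $\hat F$ in terms of $F$, we deduce that
$$\langle R_1R_2\rangle\simeq\langle\tilde R_1\tilde R_2\rangle\simeq1,\qquad
\langle R_1\tilde R_2\rangle\simeq\langle\tilde R_1R_2\rangle\simeq1+\tau(A_1A_2)\langle F_1F_2\rangle,$$
and that $\langle\hat F_1\hat F_2\rangle\simeq\tau(A_1A_2)\langle R_1\tilde R_2\rangle$. By symmetry, $\langle F_1F_2\rangle\simeq\tau(D_1D_2)\langle\tilde R_1R_2\rangle$. Hence
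$$\langle R_1\tilde R_2\rangle\simeq\langle\tilde R_1R_2\rangle\simeq\frac1{1-q}.$$
This gives the stated value for the truncated expectation, and (10) concludes the proof. ∎

## 5 The upper bound on the spectral gap

We prove Theorem 2 by contradiction. If it fails, there are $r>1$, a sequence of dimensions $N\to\infty$, and matrices $J$ and $T_0$ depending on $N$, such that
$$\tau(T_0)=1,\qquad\sigma(T_0)\subset[\kappa^{-1},\kappa],\qquad\inf_N\mathbb P(\mathcal E_N)>0,$$
where $\mathcal E_N=\{\operatorname{gap}(J,T^{-1})\ge r\}$.

After extraction, the spectral distribution of $T_0$ converges weakly to a probability measure $\mu$ with mean $1$. That of $-iJ$ converges to a symmetric probability measure $\nu$ on the one-point compactification $\mathbb R\cup\{\infty\}$.

### 5.1 Two consequences of a large gap

Averaging over the eigenvalues of $B$, we see that on $\mathcal E_N$, for $\operatorname{Re}\lambda<r$,
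$$\operatorname{Re}\tau\big((B-\lambda)^{-1}\big)>0,\qquad \operatorname{Re}\tau\big((B-\lambda)^{-1}\big)\ge(r-\operatorname{Re}\lambda)\big|\tau\big((B-\lambda)^{-1}\big)\big|^2. \tag{13}$$

The second consequence replaces an estimate on the smallest singular value of $M(\lambda)$. Define the matrix $Y(\lambda)$ by
$$Y_{jk}(\lambda)=\frac{\partial_{\xi_{jk}}\det M(\lambda)}{\det M(\lambda)},$$
with $Y=0$ when the determinant vanishes. On $\mathcal E_N$, it is holomorphic in the half-plane $\operatorname{Re}\lambda<r$.

**Lemma 4.** *For every compact subset $\Lambda$ of this half-plane,*
$$\mathbb P\Big(\mathcal E_N\cap\Big\{\max_{j,k}\sup_\Lambda|Y_{jk}|>N^5\Big\}\Big)\longrightarrow0.$$

*Proof.* Fix $\lambda$ and $j\ne k$, and replace $O$ by $e^{\theta\xi_{jk}}O$. The determinant becomes
$$p(\theta)=\det\big((I+J)e^{\theta\xi_{jk}}-\lambda e^{\theta\xi_{jk}}T\big).$$
In this matrix the coefficients of $e^{\pm i\theta}$ have rank at most two. Hence $p$ is a trigonometric polynomial of degree at most two. Unless it vanishes identically,
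$$|p'/p|\le2+\sum_l|e^{i\theta}-w_l|^{-1},$$
with at most four complex numbers $w_l$. Therefore $\int_0^{2\pi}|p'/p|^{1/2}d\theta$ is bounded by a universal constant. By invariance of the Haar measure, so is $\mathbb E|Y_{jk}(\lambda)|^{1/2}$.

On $\mathcal E_N$ the function $|Y_{jk}|^{1/2}$ is subharmonic. Its supremum on $\Lambda$ is thus controlled by its integral over a slightly larger compact set, and
$$\mathbb E\Big[1_{\mathcal E_N}\sup_\Lambda|Y_{jk}|^{1/2}\Big]\le C_\Lambda .$$
By Markov's inequality, the probability in the statement is at most $C_\Lambda N^{2-5/2}$. ∎

### 5.2 Degenerate limits

**Lemma 5.** *Neither $\mu$ nor $\nu$ is a Dirac mass.*

*Proof.* If $\mu=\delta_1$, then $\tau(B)=\tau(T^{-1})\to1$, whereas $\tau(B)\ge r$ on $\mathcal E_N$. If $\nu=\delta_0$, then $\tau(B^{-1})=\tau(T(I+J)^{-1})\to1$, whereas $|\tau(B^{-1})|\le1/r$ on $\mathcal E_N$.

Since $\nu$ is symmetric, the remaining case is $\nu=\delta_\infty$. Fix $x\in(1,r)$ and put $A=(I+J-x)^{-1}$ and $D=x(T-1)$. Then
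$$\|A\|\le\frac1{x-1},\qquad\|A\|_2\to0,\qquad A+A^T=-2(x-1)AA^T. \tag{14}$$
The pair $(A-\tau(A),D)$ is admissible for large $N$, and $\tau(A)\to0$. By Lemma 2, $\|(AD)^k\|\le3/4$ for a fixed $k$, with probability tending to one. In that case (4) gives
$$\operatorname{Tr}(B-x)^{-1}=-(x-1)\|A\|_F^2+\frac1x\operatorname{Tr}(DA)+\sum_{n\ge1}\operatorname{Tr}\big((DA)^nTA\big). \tag{15}$$
The $n$-th term of the series is at most $C(3/4)^{n/k}\|A\|_F^2$ in modulus.

Consider a fixed word in $D,T,A,A^T$ which contains $A$ or $A^T$. Its trace is $O(\|A\|_F^2)$, and so is the Lipschitz constant of this trace as a function of $O$. If there are at least two such letters, this follows from the Cauchy–Schwarz inequality. If there is only one, it follows from (14), since functions of $T$ are symmetric.

We apply (11) to $P=DA$ or $P=(DA)^nTA$. In the part of (11) made of products of traces, the derivative of the first letter contributes $N\operatorname{Tr}P$, because $\operatorname{Tr}D=0$. In every other product, both factors contain $A$. Hence
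$$|\mathbb E\operatorname{Tr}P|\le \frac{C_n}N\big(\|A\|_F^4+\|A\|_F^2\big)=o\big(\|A\|_F^2\big).$$
By (10), $\operatorname{Tr}P/\|A\|_F^2\to0$ in probability. The trace (15) is thus negative with probability tending to one, which contradicts (13). ∎

### 5.3 A factorization and a path

We use the factorization of [10, 15] in the following form. For $\operatorname{Re}\omega<1$, $\omega\neq0$, $\operatorname{Im}z>0$ and $\zeta\notin\{0,-1\}$, define
$$v=\frac{z\zeta}{1+\zeta},\qquad\lambda=\frac\omega v,\qquad f(y)=\frac{\omega}{\zeta(1+iy-\omega)}-1,\qquad g(t)=\frac{t-v}{z-t}, \tag{16}$$
with $f(\infty)=-1$. Let $A=f(-iJ)$ and $D=g(T)$. We have
$$(I+A)^{-1}=\frac\zeta\omega(I+J-\omega),\qquad (I+D)^{-1}=\frac{1+\zeta}z(z-T).$$
The sum of these two matrices is $I+\frac\zeta\omega M(\lambda)$. Therefore
$$M(\lambda)=\frac\omega\zeta(I+A)^{-1}(I-AD)(I+D)^{-1}. \tag{17}$$
When $I-AD$ is invertible, it follows that
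$$\lambda(B-\lambda)^{-1}=\big(\zeta+(1+\zeta)D\big)(I-AD)^{-1}(I+A). \tag{18}$$
The determinants of $I+A$ and $I+D$ do not depend on $O$, so that $\partial_\xi\log\det M=-\operatorname{Tr}(\xi\,U(A,D))$. This means that
$$Y(\lambda)=U(A,D)-U(A,D)^T=U(A,D)+U(A^T,D). \tag{19}$$

The functions $f$ and $g$ are centered for $\nu$ and $\mu$ if and only if
$$\Phi(\omega)=\Psi(z)=\zeta,\qquad\Phi(\omega)=\int\frac{\omega\,\nu(dy)}{1+iy-\omega},\qquad\Psi(z)=\int\frac{t\,\mu(dt)}{z-t}. \tag{20}$$
For a solution of (20), we set $\alpha=\int|f|^2d\nu$ and $\beta=\int|g|^2d\mu$. We now follow these solutions from $\lambda$ near $0$ for as long as $\alpha\beta<1$.

**Proposition 2.** *Let $\delta>0$ and $s_1>0$. There exist $\phi\in(0,\pi/4)$, numbers $0<s_0<s_*\le s_1$, and a continuous path of solutions of (20) with $\zeta=se^{-i\phi}$, $s\in[s_0,s_*]$, such that:*

1. *$\operatorname{Re}\omega<1$, $\operatorname{Im}z>0$, $\Phi'(\omega)\ne0$ and $\Psi'(z)\ne0$ along the path;*
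2. *$\alpha\beta<1$ on $[s_0,s_*)$, and either $\alpha\beta=1$ at $s_*$, or $\alpha\beta<1$ at $s_*=s_1$;*
3. *$\operatorname{Re}\lambda\le1+\delta$ and $\operatorname{Re}(e^{i\phi}\lambda)\le1+\delta$ along the path.*

*Proof.* **Starting point.** Since $\nu\ne\delta_\infty$, we have $\Phi'(0)=\int(1+y^2)^{-1}d\nu>0$. For small $\zeta$, (20) has a solution with $\omega\sim\zeta/\Phi'(0)$ and $z\sim1/\zeta$. As $\zeta\to0$, $\alpha$ stays bounded and $\beta\to0$. We fix $s_0<s_1$ so small that, for $\zeta=s_0e^{-i\phi}$ and every $\phi\in(0,\pi/4)$, this solution satisfies $\alpha\beta<1$ and $\operatorname{Re}z>\kappa$. It has $\operatorname{Im}z>0$ because $\operatorname{Im}\zeta<0$.

**A priori bounds.** Consider all the solutions of (20) with $\operatorname{Re}\omega<1$, $\operatorname{Im}z>0$, $s\in[s_0,s_1]$, $\phi\in(0,\pi/4)$ and $\alpha\beta\le1$. The constants below do not depend on $\phi$.

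From $|\Psi(z)|\ge s_0$ we get $|z|\le C$. Hence $\beta\ge\operatorname{Var}(\mu)/(|z|+\kappa)^2\ge c$, and $\alpha\le C$. The functions $\omega/(1+iy-\omega)$ are therefore bounded in $L^2(\nu)$. If $|\omega|\to\infty$ along a sequence, they converge pointwise, and hence in $L^1(\nu)$, to $-1_{\mathbb R}$. This is incompatible with $\operatorname{Re}\zeta\ge s_0/\sqrt2$. Thus $|\omega|\le C$.

Suppose that $\alpha\to0$ along a sequence. After extraction, $\omega$ and $\zeta$ converge and $f\to0$ $\nu$-almost everywhere. Then $1+iy=\lim\omega(1+1/\zeta)$ for $\nu$-almost every $y$, contrary to Lemma 5. Thus $\alpha\ge c$ and $\beta\le C$. Since $t/(z-t)=\zeta+(1+\zeta)g(t)$, we obtain
$$c\le\int\frac{\mu(dt)}{|z-t|^2}\le C. \tag{21}$$

The real part of $\Phi(\omega)/\omega$ and the imaginary part of $\Psi(z)$ give the identities
$$\operatorname{Re}\frac\omega\zeta=(1-\operatorname{Re}\omega)(1+\alpha),\qquad s\sin\phi=\operatorname{Im}z\int\frac{t\,\mu(dt)}{|z-t|^2}.$$
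If $\operatorname{Re}\omega\ge1/2$ and $\phi$ is small, then $\operatorname{Re}(\omega/\zeta)\ge1/(4s_1)$. For all small $\phi$ we conclude that
$$\operatorname{Re}\omega\le1-c,\qquad c\phi\le\operatorname{Im}z\le C\phi. \tag{22}$$

**Continuation.** The functions $\Phi$ and $\Psi$ have countably many critical values. We take $\phi$ small and such that the ray $e^{-i\phi}(0,\infty)$ contains none of them. By the preceding bounds, the solutions with $\alpha\beta\le1$ stay in a compact subset of the domain. The inverse function theorem therefore continues the starting point until $\alpha\beta=1$ or $s=s_1$. This proves the first two assertions.

**Position of $\lambda$.** Let $t_+=\max\operatorname{supp}\mu$ and $\delta'>0$. There is a point $t_0\in[t_+-\delta',t_+]$ such that $\int(t-t_0)^{-2}\mu(dt)=\infty$. Indeed, repeated bisection of this interval produces a point with $\mu([t_0-h,t_0+h])\ge c'h$ for all small $h$.

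By monotone convergence, (21) and (22) exclude $\operatorname{Re}z=t_0$ when $\phi$ is small enough. Hence $\operatorname{Re}z>t_+-\delta'$ along the whole path.

From $t-v=(z-t)g(t)$, $\int g\,d\mu=0$ and $\int t\,d\mu=1$, we deduce that
$$v-1=\int t\,g\,d\mu=\int(t-\bar v)\,g\,d\mu=\int(\bar z-t)\,|g|^2d\mu .$$
Thus $\operatorname{Re}v\ge1-C\delta'$ and $|\operatorname{Im}v|\le C\phi$, so that $1/v$ is within $C(\delta'+\phi)$ of the interval $[0,1]$. Since $\lambda=\omega/v$, $|\omega|\le C$ and $\operatorname{Re}\omega<1$, the third assertion follows by choosing first $\delta'$ and then $\phi$ small. ∎

### 5.4 End of the proof of Theorem 2

Choose $\delta$ and $s_1$ such that $(1+\delta)(1+1/s_1)<r$, and take the path of Proposition 2. Let $\Phi_N$ and $\Psi_N$ be defined as in (20) with the spectral distributions in dimension $N$. They converge locally uniformly to $\Phi$ and $\Psi$.

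Since $\Phi'$ and $\Psi'$ do not vanish at the end of the path, the equations $\Phi_N(\omega)=\Psi_N(z)=se^{-i\phi}$ have holomorphic solutions $\omega_N(s)$, $z_N(s)$ near a fixed complex disc $|s-s_*|\le2d$, for large $N$. They converge uniformly to the analytic continuation of the path.

Let $\lambda_N(s)$, $A_N(s)$ and $D_N(s)$ be given by (16). We take $d<s_*-s_0$ so small that $\lambda_N$ maps the disc into a fixed compact subset of $\{\operatorname{Re}\lambda<r\}$. The matrices $A_N$ and $D_N$ have trace zero. On any compact set of real parameters in the disc on which $\alpha\beta<1$, they form admissible pairs for large $N$, with uniform constants.

**First case: $\alpha\beta<1$ at $s_*=s_1$.** By (18) and Lemma 2, $\lambda_N\tau((B-\lambda_N)^{-1})\to\zeta$ in probability at this point. Since $\mathbb P(\mathcal E_N)$ is bounded below, we may pass to the limit in (13). We obtain
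$$r\le\operatorname{Re}\lambda+\operatorname{Re}\frac\lambda\zeta\le(1+\delta)\Big(1+\frac1{s_1}\Big),$$
which is a contradiction.

**Second case: $\alpha\beta=1$ at $s_*$.** On $\mathcal E_N$, the function
$$\Gamma_N(s)=\tau\big(Y(\lambda_N(s))\,Y(\lambda_N(\bar s))^*\big)$$
is holomorphic in the disc. So are the deterministic functions
$$q_N(s)=\tau\big(A_N(s)A_N(\bar s)^*\big)\,\tau\big(D_N(s)D_N(\bar s)^*\big),$$
$$\tilde q_N(s)=\tau\big(A_N(s)\overline{A_N(\bar s)}\big)\,\tau\big(D_N(s)D_N(\bar s)^*\big),$$
which converge uniformly to limits $q$ and $\tilde q$. For real $s$, we have $q=\alpha\beta$, and $\tilde q$ is real with $|\tilde q|\le q$. Consequently the meromorphic function
$$\Gamma=\frac{4q}{1-q}+\frac{4\tilde q}{1-\tilde q}$$
tends to $+\infty$ as $s\uparrow s_*$. We show that this is impossible.

Consider the holomorphic function
$$\Delta_N=(1-q_N)(1-\tilde q_N)\Gamma_N-4q_N(1-\tilde q_N)-4\tilde q_N(1-q_N).$$
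By Lemma 4, $|\Delta_N|\le N^{12}$ on the disc, after removing from $\mathcal E_N$ an event of vanishing probability.

Fix $0<d'<d$ and let $\mathcal I=[s_*-d,s_*-d']$. For $s\in\mathcal I$, formula (19) gives
$$Y=U(A,D)+U(A^T,D),\qquad Y^*=-U(A^*,D^*)-U(\bar A,D^*).$$
Four applications of Lemma 3 show that $|\Delta_N(s)|\le CN^{-1/3}$, except with probability $Ce^{-cN^{1/3}}$. We take a union bound over a grid of mesh $N^{-13}$ and use Cauchy's estimate for $\Delta_N'$. After removing another event of vanishing probability, the bound holds on all of $\mathcal I$.

In the domain $\{|s-s_*|<d\}\setminus\mathcal I$, the harmonic measure of the slit $\mathcal I$ tends to $1$ as $d'\to0$, uniformly at the points with $|s-s_*|<d'$. This follows from Beurling's estimate [21, Chapter 4]. We choose $d'$ so that this harmonic measure is at least $0.99$. The maximum principle for $\log|\Delta_N|$ then gives
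$$|\Delta_N(s)|\le CN^{0.12-0.33}\longrightarrow0\qquad\text{for }|s-s_*|<d' .$$

Since $\mathbb P(\mathcal E_N)$ is bounded below, for each large $N$ we can choose a rotation in $\mathcal E_N$ for which this holds. Along this sequence, $\Gamma_N\to\Gamma$ locally uniformly in a punctured neighborhood of $s_*$. The functions $\Gamma_N$ are holomorphic at $s_*$, so the maximum principle shows that $\Gamma$ is bounded near $s_*$. This contradiction proves Theorem 2. ∎

## 6 Examples and remarks

The table compares the reversible rate, the best blind rate as $N\to\infty$, and the optimal rate of [14, 16]. The second spectrum is that of the three-dimensional example of [16], with large multiplicities.

| Spectrum of $S$ | Reversible | Blind | Optimal |
|---|---|---|---|
| $0.01$ in proportion $1\%$, and $1$ otherwise | $0.01$ | $1/1.99\approx0.50$ | $0.9901$ |
| $1,\ 0.1,\ 0.01$ in equal proportions | $0.01$ | $1/37\approx0.027$ | $0.37$ |

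In the first example the slow directions are rare, and a blind perturbation gains a factor of fifty. In the second, most of the optimal gain comes from the knowledge of the eigenvectors.

**Remark 1.** Randomness is necessary. Let $s_1\le s_2$ be the two smallest eigenvalues of $S$. Any fixed $J$ has an invariant plane, and $S$ can be rotated so that the corresponding eigenvectors span this plane. The restriction of $(I+J)S$ to it has trace $s_1+s_2$. A deterministic $J$ therefore guarantees at most $(s_1+s_2)/2$.

**Remark 2.** Theorem 2 is false without a hypothesis on the spectrum. Let $N$ be even, let $S=I-(1-s)uu^T$ with $|u|=1$ and $0<s<1$, and let $J=aJ_0$ with $J_0\in\mathcal A_N(\mathbb R)$ and $J_0^2=-I$. The plane spanned by $u$ and $J_0u$ is invariant under both matrices. On it, $(I+J)S$ has trace $1+s$ and determinant $(1+a^2)s$. Hence $\operatorname{gap}(J,S)=(1+s)/2$ for every $u$, as soon as $4sa^2\ge(1-s)^2$. On the other hand, $H(S)\to0$ if $Ns\to0$.

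**Remark 3.** The proof of Theorem 2 uses compactness and gives no rate of convergence in $N$. All our results concern Gaussian targets, constant matrices $J$ and continuous time.

## Appendix A. Proof of Lemma 2

For two centered free variables $a$ and $d$, the spectral radius of $ad$ is $\|a\|_2\|d\|_2$ [11]. Lemma 2 is a matrix version of the upper bound which allows outlying eigenvalues. We use two known results.

**(a)** Let $X_1=-iG$, and let $X_2$ be an independent GOE matrix with off-diagonal variance $1/N$. Almost surely, the norm and the normalized trace of every polynomial in $(X_1,X_2)$ converge to those of the same polynomial in a free semicircular pair $(\mathsf s_1,\mathsf s_2)$. See [23] or [4, Theorem 2.10]. By approximation, this extends to products of continuous functions of $X_1$ and of $X_2$, uniformly over compact subsets of $C([-3,3])$.

**(b)** If $x_1,\dots,x_m$ are centered and belong alternately to the algebras generated by $\mathsf s_1$ and $\mathsf s_2$, then
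$$\|x_1\cdots x_m\|\le(2m+1)\max_j\Big(\|x_j\|\prod_{l\ne j}\|x_l\|_2\Big). \tag{23}$$
This is a special case of [22]. On the free product Hilbert space, each $x_j$ is the sum of a creation part and an annihilation part, both of norm $\|x_j\|_2$, and of a length-preserving part, of norm at most $\|x_j\|$. In the expanded product, only annihilation parts can stand to the right of a part which is not a creation. This leaves $2m+1$ terms.

*Proof of Lemma 2.* It suffices to consider an arbitrary sequence of admissible pairs. We multiply $A$ and $D$ by reciprocal constants so that $\|A\|_2\le\rho$ and $\|D\|_2\le\rho$. This replaces $L$ by at most $L^2/\rho$, which we again call $L$.

As in [7], we represent the rotated matrices as functions of Gaussian matrices. Conjugating $J$ by an independent Haar orthogonal matrix does not change the laws under consideration. We then match, in increasing order, the canonical $2\times2$ blocks of $J$ with those of $G$, and the eigenvalues of $T$ with those of $X_2$. In this coupling, $-iJ$ and $T$ are nondecreasing functions of $X_1$ and $X_2$. Hence $A=f(X_1)$ and $D=g(X_2)$, for new random functions $f,g$ with supremum norm and total variation at most $L$.

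Divide $[-3,3]$ into $n^2$ equal intervals, and call an interval bad if the variation of $f$ on it exceeds $1/n$. There are at most $Ln$ bad intervals. Let $f_0$ be the piecewise affine interpolant of $f$ at the nodes, minus its mean under the semicircle law. Let $\vartheta$ be the piecewise affine function equal to $1$ at the endpoints of the bad intervals and to $0$ at the other nodes.

For fixed $n$, the functions $f_0$ and $\vartheta$ stay in a compact family, so that (a) applies. Set $\delta=n^{-1/2}$, $A_0=f_0(X_1)$ and $\Theta=\vartheta(X_1)$. The support of $\vartheta$ has length $O(1/n)$, and $\tau(A)=0$. Thus, almost surely for large $N$,
$$A=A_0+\Theta A_1\Theta+O(\delta)$$
in operator norm, where
$$\|f_0\|_\infty\le2L,\qquad\|A_1\|\le2L,\qquad\|f_0(\mathsf s_1)\|_2\le\rho+O(\delta),\qquad\|\vartheta(\mathsf s_1)\|_2=O(\delta).$$
Here $A_1$ is the interpolation error on the bad intervals. We decompose $D=D_0+\Theta'D_1\Theta'+O(\delta)$ in the same way.

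Expand $(AD)^k$, and put $m=2k$. By (a) and (23), an alternating word of length $j\le m$ in $A_0$ and $D_0$ has norm at most $2L(2j+1)\rho^{j-1}+O_m(\delta)$ for large $N$. The terms with at most one factor $A_1$ or $D_1$ therefore contribute at most $CL^3m^3\rho^{m-3}+O_m(\delta)$.

Every other term contains an alternating subword which begins and ends with a letter from $\{\Theta,\Theta'\}$, and whose other letters are $A_0$ and $D_0$. Split each of these two end letters into its semicircular mean, which is $O(\delta)$, and its centered part. In (23), at least one of the two centered parts is measured in $\|\cdot\|_2$. The subword thus has norm $O_m(\delta)$.

Letting $N\to\infty$ and then $n\to\infty$, we obtain
$$\limsup_{N\to\infty}\|(AD)^k\|\le CL^3(2k)^3\rho^{2k-3}\qquad\text{almost surely}.$$
We choose $k$ so that the right-hand side is less than $1/4$. The norm $\|(AD)^k\|$ is a bounded Lipschitz function of $O$, and (10) gives the first assertion.

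Finally, $\|A-A_0\|_2$ and $\|D-D_0\|_2$ are $O(\delta)$. The normalized trace of a nonempty alternating word in $A_0$ and $D_0$ tends to zero, by (a) and the definition of freeness [20]. This gives the second assertion. ∎
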